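# Distribution-valued Causal Inference When the Credit Limit Binds: Recovering Desired Spending from Accepted Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credit limit may change what a consumer wants to buy, but it also decides which purchases are recorded. Existing methods for distribution-valued outcomes ignore the second role and can mistake it for the first. This paper asks whether the causal effect on desired spending can be recovered when only accepted orders are observed. The answer depends on what consumers do after a decline. If they always stop shopping, the Distributional Average Potential Outcome is not identified at any limit. If they continue with positive probability, however small, unknown and heterogeneous, the entire population law of the desired spending distributions is identified. Regularity is required only of the small orders. We also determine the minimax Wasserstein risk, up to constants, jointly in the number of consumers, the limit, the length of the billing period and the probability of continuing. A Double Machine Learning estimator with new pseudo-outcomes attains it.

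**Keywords:** credit limits, spending distributions, Wasserstein barycenter, identification, minimax estimation.

## 1. Introduction

Digital retail platforms lend to their customers at checkout and set a limit for each of them. To choose these limits, a platform needs to know whether more credit changes the kind of purchase a customer wants to make. Leung, Li and Wu (2025) study this question by treating each consumer's distribution of order sizes as the outcome. Their target, the Distributional Average Potential Outcome (Dist-APO), is the mean quantile function at a given limit. They estimate it from consumers' empirical quantile functions and find that credit mainly raises the upper quantiles.

In their application, a consumer's borrowing cannot exceed her limit. When this constraint binds, the treatment also governs how the outcome is sampled. To illustrate, suppose that everyone wants orders of \$100 and \$200 equally often, whatever the limit, and shops until nothing is affordable. With a limit of \$300, the recorded orders are {100, 200} with probability 3/4 and {100, 100, 100} otherwise. The mean empirical quantile is therefore 100 below the median and 175 above it. As the limit grows, these values tend to 100 and 200. Credit appears to raise only the upper quantiles, although nobody's preferences have changed.

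The example does not show that the empirical finding is spurious. It raises a prior question: *can the effect of a limit on desired spending be recovered from the orders that the same limit lets through?*

One might expect not. A limit $a$ admits at most $a/x$ orders larger than $x$, and a barycenter is not identified from a bounded number of draws per unit (Peng et al., 2026). However, the remaining balance acts as a threshold that moves down through the consumer's distribution. The wait at balance $r$ carries information about how much of her demand lies below $r$. The difficulty is that the consumers who reach a given balance are selected by their own unknown distributions. We remove this selection by using records whose later balances pass through the sizes of their earlier orders.

The paper makes three contributions.

- We prove that accepted orders identify the joint law of the desired spending distribution, the shopping rate and the probability of continuing after a decline, provided that this probability is positive (Theorem 1). If consumers always continue and the period is unlimited, time stamps are unnecessary.
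- We construct pseudo-outcomes that can replace empirical quantile functions in the Distributional Double Machine Learning (Dist-DML) estimator (Proposition 2).
- We obtain matching upper and lower risk bounds for all sample sizes, limits, periods and continuation probabilities in our model class (Theorem 2). The lower bound also shows that identification fails when consumers stop at the first decline.

## 2. Literature Review

### 2.1 Credit Limits and Censored Demand

Gross and Souleles (2002) and Aydin (2022) measure how aggregate borrowing and spending respond to credit limits. Our model of individual orders follows the tradition of Poisson purchasing with heterogeneous rates (Ehrenberg, 1959).

Three earlier ideas are related to our argument. Jain, Rudi and Wang (2015) use the timing of sales to learn censored demand in a Bayesian inventory model. Wang and Chang (1999) estimate the marginal gap distribution of heterogeneous recurrent events observed in a finite window. That target is linear in the individual distributions, whereas ours is not. Finally, the use of Laplace transforms to identify heterogeneity is standard for duration models with multiple spells (Honoré, 1993). Here the spells that a consumer experiences depend on an infinite-dimensional latent type.

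### 2.2 Causal Inference with Sampled Distributions

Lin, Kong and Wang (2023) define causal effects through Wasserstein barycenters. Leung, Li and Wu (2025) and Bhattacharjee et al. (2025) treat continuous treatments by Double Machine Learning (Chernozhukov et al., 2018). All three papers assume that each individual outcome is recovered with vanishing error.

Bigot et al. (2018) analyze barycenters when each unit supplies finitely many independent draws. Peng et al. (2026) prove nonidentification for bounded sample sizes and express the barycenter through binomial mixtures. The closest result is due to Bourarach, Heck and Patilea (2026). For $N$ units with $M$ draws each and quantile smoothness $s>1$, they obtain the minimax rate
$$N^{-1/2}+M^{-s}+(M\log N)^{-s/2}.$$

We borrow their Legendre projection, which is based on the L-moments of Hosking (1990), and their use of moment matching; see also Vinayak et al. (2019). Proposition 2(c) is a version of this known step, proved here for completeness. In these barycenter results, sampling is unrelated to the values drawn. The identification theorem, the construction in Proposition 2(b) and the rates under a binding limit are, to our knowledge, new.

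## 3. Preliminary Backgrounds

### 3.1 Notations

Let $A$ be the credit limit and $\mathbf X$ the covariates. Desired orders lie in $(0,1]$, and limits lie in an interval $\mathcal A\subset(1,\infty)$. Every order is thus affordable on an unused limit.

A consumer's *type* is a pair $(\nu,\beta)$. The *demand measure* $\nu$ is a finite nonzero measure on $(0,1]$, and the *persistence* $\beta$ lies in $[0,1]$. We write
$$\Lambda(r)=\nu((0,r]),\qquad \lambda=\Lambda(1),\qquad \mathcal Y=\Lambda/\lambda ,$$
so that $\mathcal Y$ is the desired spending distribution. The potential type under limit $a$ is $(\nu(a),\beta(a))$.

The norm of $L^2[0,1]$ is $\|\cdot\|$. Applied to a difference of quantile functions, it gives the 2-Wasserstein distance. For $s\ge1$, the norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constant of the last one.

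We fix $s\ge1$, $B\ge2$ and $\ell\in(0,1/4]$. Constants $c,C>0$ depend only on these and on the kernel of Section 4.3.

**Definition 1.** The class $\mathcal V$ consists of the demand measures with $\lambda\le B$ that have a $B$-Lipschitz density $f$ on $(0,\ell]$ with $1/B\le f\le B$.

Above $\ell$, such a measure is arbitrary and may have atoms at posted prices. It satisfies $\lambda\ge\lambda_0:=\ell/B$.

### 3.2 The Ledger

During a billing period of length $T\in(0,\infty]$, desired orders arrive as a Poisson process of rate $\lambda$, with independent amounts drawn from $\mathcal Y$. The balance starts at the limit. An order that does not exceed the balance is accepted and deducted. Any other order is declined, after which the consumer continues with probability $\beta$ and otherwise stops for the period.

The *ledger* lists the amounts $Y_1,Y_2,\dots$ of accepted orders and the gaps $G_1,G_2,\dots$ preceding them. Declines and stopping are not recorded.

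### 3.3 Causal Assumptions

**Assumption 1 (SUTVA and Consistency).** The $N$ consumers are independent and identically distributed. We observe $\mathbf X$, $A$ and the ledger. Given $\mathbf X$, $A$ and the potential types, the ledger is generated from $(\nu(A),\beta(A))$ with initial balance $A$.

**Assumption 2 (Ignorability).** Given $\mathbf X$, the limit $A$ is independent of the potential types.

**Assumption 3 (Overlap).** The conditional density $p(a|\mathbf x)$ of $A$ is positive on $\mathcal A$.

## 4. Causal Inference Framework under a Binding Limit

### 4.1 Identification of the Dist-APO

Following Leung, Li and Wu (2025), we define the Dist-APO and the regression function by
$$\Theta(a)=\mathbb E[\mathcal Y(a)^{-1}],\qquad m(a;\mathbf x)=\mathbb E[\mathcal Y(a)^{-1}\mid \mathbf X=\mathbf x].$$
The Distributional Average Treatment Effect (Dist-ATE) is $\Theta(a)-\Theta(a')$. We first describe the law of the data.

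**Proposition 1.** *Fix a type and a limit $a$. Put $r_i=a-y_1-\dots-y_i$ and*
$$\Xi(r)=(1-\beta)\lambda+\beta\Lambda(r).$$
*On $\{r_n\ge0,\ \sum_i g_i\le T\}$, the first $n$ ledger entries have the sub-probability law*
$$\prod_{i=1}^n e^{-g_i\Xi(r_{i-1})}\,\nu(dy_i)\,dg_i. \tag{1}$$

**Theorem 1.** *Fix $a>1$ and $T\in(0,\infty]$. Each statement compares population laws of types that satisfy its conditions.*

1. *Suppose that almost surely $\beta>0$ and $\nu$ has a continuous positive density $f$ on $[0,\ell]$. Suppose also that $\sup f$ has finite moments of all orders. Then the law of the ledger determines the law of $(\nu,\beta)$.*
2. *If $\beta\equiv1$, it suffices that $f$ be continuous and positive on $(0,\ell]$ and that $\sup_{[\varepsilon,\ell]}f$ have all moments for each $\varepsilon>0$.*
3. *If $\beta\equiv1$, $T=\infty$ and $\nu\in\mathcal V$ almost surely, then the law of the sequence of amounts determines the law of $\mathcal Y$.*

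All proofs are in Appendix A. Suppose that the conditions of the theorem hold conditionally on $\mathbf X$ at each limit. Assumptions 1–3 then identify $m$ almost everywhere. Hence they identify $\Theta(a)$ for almost every $a$, and for every $a$ if $\Theta$ is continuous. Part 2 permits Beta or lognormal behavior near zero. Part 3 does not depend on the Poisson timing of arrivals.

Small orders cannot be dispensed with. Let $\lambda=\beta=1$, and take two prices $y\le1/2$ and $y'=(1+\varepsilon)y$, with $a/y\in\mathbb Z+\frac12$ and $\varepsilon a<y/4$. Every balance lies in $y\mathbb Z+(y/4,y/2]$, so either both prices are affordable or neither is. The ledger then reveals only $\lfloor a/y\rfloor$ moments of the share of the lower price, whereas $\Theta$ encodes the whole law of that share.

### 4.2 Pseudo-outcomes

Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\Psi_k(t)=\int_t^1\phi_k$. Since $\mathcal Y^{-1}(t)=\int_0^1\mathbf 1\{\mathcal Y(x)<t\}\,dx$,
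$$\langle\mathcal Y^{-1},\phi_k\rangle=\int_0^1\Psi_k(\mathcal Y(x))\,dx. \tag{2}$$
The next proposition estimates such integrals from one ledger. Its main case is (b), where the degree exceeds the number of orders that the limit is sure to admit.

**Proposition 2.** *Let $a>1$, $T\ge1$ and $\kappa\in[0,1]$. Let $\Psi$ be a real polynomial of degree at most $d$, $d\ge1$, with $|\Psi|\le1$ on $[0,1]$, and put $\mathcal I=\int_0^1\Psi(\mathcal Y(x))\,dx$. In each case below, there is a function $U$ of the limit and the ledger that satisfies the stated bounds for every fixed type with $\nu\in\mathcal V$ and $\kappa/B\le\beta\le\kappa$.*

- *(a) If $d\le a$, then $|\mathbb EU-\mathcal I|\le Cd^{-s}$ and $|U|\le(e+d/T)^{Cd}$.*
- *(b) If $d>a$ and $\kappa>0$, then $|\mathbb EU-\mathcal I|\le Cd^{-s}$ and $|U|\le\{(e+d/T)/\kappa\}^{Cd}$.*
- *(c) If $M$ is an integer with $d\le M\le\min(a,\lambda_0T/2)$, then $|\mathbb EU-\mathcal I|\le e^{-M/4}$ and $\mathbb EU^2\le\exp(e^2d^2/M)$.*

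Let $U_k$ be the statistic for $\Psi_k/\|\Psi_k\|_\infty$, computed with the consumer's own limit. The pseudo-outcome is
$$\Gamma=\sum_{k<d}\|\Psi_k\|_\infty U_k\,\phi_k .$$
The choice of $d$ and of the case is given in Appendix A.4.

### 4.3 Dist-DML Estimator

Let $K$ be a bounded symmetric density on $[-1,1]$, and put $h=N^{-1/5}/2$ and $K_h=K(\cdot/h)/h$. Let $\hat m$ and $\hat p$ be fixed or fitted on an independent sample, with $\|\hat m\|\le1$ and $\hat p\ge1/B$. Using the smoothed form of the doubly robust score (cf. Bhattacharjee et al., 2025), define
$$\hat\Theta(a)=\frac1N\sum_{i=1}^N\Big[\int K_h(u-a)\hat m(u;\mathbf X_i)\,du+\frac{K_h(A_i-a)}{\hat p(A_i|\mathbf X_i)}\{\Gamma_i-\hat m(A_i;\mathbf X_i)\}\Big]. \tag{3}$$
Projecting (3) onto the closed convex set of quantile functions cannot increase its error.

## 5. Theory

**Definition 2.** For $a\ge2$, $T\in[1,\infty]$ and $\kappa\in[0,1]$, the class $\mathcal P(a,T,\kappa)$ consists of the models that satisfy Assumptions 1–3 and, for all $\mathbf x$ and $|u-a|\le1/2$,

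1. $\nu(u)\in\mathcal V$ and $\kappa/B\le\beta(u)\le\kappa$ almost surely;
2. $1/B\le p(u|\mathbf x)\le B$;
3. $\|m(u;\mathbf x)\|_{C^s}\le B$ and $\|\partial_u^2m(u;\mathbf x)\|\le B$.

We condition on the nuisance estimates and measure their errors by
$$\rho_m^2=\sup_u\mathbb E\|\hat m(u;\mathbf X)-m(u;\mathbf X)\|^2,\qquad \rho_p^2=\sup_u\mathbb E|\hat p(u|\mathbf X)-p(u|\mathbf X)|^2,$$
with suprema over $|u-a|\le1/2$. Put $L=\log N$ and
$$D_\kappa=\frac{L}{\log\{(e+L/T)/\kappa\}},\qquad D_*=\sqrt{(a\wedge T)L}+D_1,\qquad D=(a\wedge D_*)+D_\kappa ,$$
with the convention $D_0=0$.

**Theorem 2.** *For all $N\ge3$, $a\ge2$, $T\in[1,\infty]$ and $\kappa\in[0,1]$, the following hold.*

1. *On $\mathcal P(a,T,\kappa)$, the estimator (3) satisfies*
$$\mathbb E\|\hat\Theta(a)-\Theta(a)\|\le C\,(N^{-2/5}+D^{-s}+\rho_m\rho_p).$$
2. *Even when $p$ is known,*
$$\inf_{\tilde\Theta}\ \sup_{\mathcal P(a,T,\kappa)}\mathbb E\|\tilde\Theta-\Theta(a)\|\ge c\,(N^{-2/5}+D^{-s}).$$
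3. *The class $\mathcal P(a,T,0)$ contains two models with the same law of the observed data. In one, the limit has no effect on types. In the other, $\|\Theta(a+\frac12)-\Theta(a-\frac12)\|\ge ca^{-s}$.*

When the platform's assignment rule is known, the minimax risk is therefore of order $N^{-2/5}+D^{-s}$. The quantity $D$ counts the Legendre coefficients of the Dist-APO that the ledgers can resolve. Table 1 lists its main regimes.

**Table 1.** Order of the resolution $D$.

| Setting | Order of $D$ |
|---|---|
| $\kappa=0$, $T=\infty$ | $\min\{a,\sqrt{a\log N}\}$ |
| $a$, $T<\infty$ and $\kappa>0$ fixed | $\log N/\log\log N$ |
| $a$ fixed, $T=\infty$, $\kappa>0$ | $1+\log N/\log(e/\kappa)$ |
| $T\le L$ and $\kappa\ge T/L$, any $a$ | $L/\log(e+L/T)$ |
| $a\wedge T\ge L$, any $\kappa$ | $\sqrt{(a\wedge T)\log N}$ |

The first row reproduces the sampling terms of Bourarach, Heck and Patilea (2026), with $a$ in place of the number of draws. The next two rows show that any persistence removes the error floor $a^{-s}$. By the fourth row, a tight limit costs only a constant factor over short periods, compared with an arbitrarily generous one. Finally, the usual dose-response rate $N^{-2/5}$ is attainable exactly when $(a\wedge T)\log N\gtrsim N^{4/(5s)}$.

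## 6. Conclusion

The effect of a credit limit on desired spending can be separated from its effect on the record when consumers sometimes shop on after a decline. It cannot be separated when they never do. Theorem 2 gives the statistical cost throughout the range between these cases.

These results are theoretical. At a fixed limit, the best possible rate is logarithmic, and our estimator attains it by using rare ledgers and known class constants. We do not propose it as a practical procedure. The model also excludes repayment within the period and substitution toward cheaper goods after a decline. Faster rates at a fixed limit will require further structure or further data, such as logs of declined orders.

## Appendix A. Proofs of Theorems and Propositions

We use four classical facts (DeVore and Lorentz, 1993; Szegő, 1975, §7.33). In the first two, $\Psi$ has degree at most $d$ and $|\Psi|\le1$ on $[0,1]$.

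- *Markov's inequality:* $|\Psi'|\le2d^2$ on $[0,1]$.
- *Bernstein's lemma:* $|\Psi(\zeta)|\le\exp\{d\,\mathrm{arccosh}(|\zeta|+|1-\zeta|)\}$ for $\zeta\in\mathbb C$.
- *Jackson's theorem:* a function with $C^s$ norm at most $B$ is uniformly within $Cd^{-s}$ of a polynomial of degree below $d$.
- *Stieltjes' inequality:* the standard Legendre polynomials satisfy $|P_{k-1}-P_{k+1}|\le Ck^{-1/2}$ on $[-1,1]$.

For $k\ge1$ we have $\Psi_k(t)=(P_{k-1}-P_{k+1})(2t-1)/(2\sqrt{2k+1})$. Hence, for all $k\ge0$,
$$\|\Psi_k\|_\infty\le C/(k+1). \tag{4}$$

### A.1 Proof of Proposition 1

An active consumer with balance $r$ places an accepted order in $dy$ at rate $\mathbf 1\{y\le r\}\nu(dy)$. She stops at rate $(1-\beta)(\lambda-\Lambda(r))$. The total rate of these events is $\Xi(r)$, and (1) follows from the Markov property. ∎

### A.2 Proof of Theorem 1

Call a quantity *identified* if it has the same value under any two admissible populations with the same law of the observations. Call $(y_1,\dots,y_n)\in[0,\ell)^n$ *feasible* if $y_1>0$ and $r_n\ge0$. In part 2 we also require all $y_i>0$.

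**Step 1: weighted laws.** In parts 1 and 2, we claim that
$$\mathbb E\Big[H\big(\Xi(r_0),\dots,\Xi(r_{n-1})\big)\prod_{i=1}^nf(y_i)\Big] \tag{5}$$
is identified for every feasible $y$ and measurable $H\ge0$.

By (1), $\mathbb E\prod_if(y_i)e^{-g_i\Xi(r_{i-1})}$ is identified for almost every $(y,g)$ with $y$ feasible, $g_i>0$ and $\sum g_i<T$. Given any feasible $y$, replace each $r_i$, $i\ge1$, by $r_i+\varepsilon_i$, where $\varepsilon_1>\dots>\varepsilon_n>0$ are small. These perturbations form an open set of feasible vectors. We can therefore approach any $(y,g)$ through such perturbations while avoiding the exceptional null set.

Since $f$ is continuous and $\Xi$ is right-continuous, dominated convergence extends the identification to $(y,g)$. For fixed $y$, we now know the Laplace transform of a finite measure on $[0,\infty)^n$ on an open set of $g$. This determines the measure and proves the claim.

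**Step 2: part 1.** Choose $n$ with $\delta=a/(n+1)<\ell$, and let $0<\eta<\delta/4$. Apply (5) to the amounts
$$(\underbrace{\delta,\dots,\delta}_{n},\ \eta,\ \delta-2\eta,\ \eta,\ 0).$$
The balances preceding these orders are $a,a-\delta,\dots,\delta,\ \delta-\eta,\ \eta,\ 0$. The weight in (5) is $f(\delta)^nf(\delta-2\eta)f(\eta)^2f(0)$.

The values $\Xi(a)=\lambda$ and $\Xi(0)=(1-\beta)\lambda$ determine $\beta$. Because $\beta>0$, the arguments of $H$ also determine $\Lambda=(\Xi-\Xi(0))/\beta$ at each listed balance. Put
$$\Phi_\eta=\{\Lambda(\delta)-\Lambda(\delta-\eta)\}/\eta,$$
and let $\psi$ be a bounded nonnegative function of $(\beta,\Lambda(\delta),\Lambda(2\delta),\dots,\Lambda(a))$. For $\gamma>0$, take
$$H=\psi\cdot(\Phi_\eta\vee\gamma)^{-n-1}\,\{(\Lambda(\eta)/\eta)\vee\gamma\}^{-3}.$$
As $\eta\to0$, dominated convergence shows that (5) tends to
$$\mathbb E\Big[\psi\Big(\frac{f(\delta)}{f(\delta)\vee\gamma}\Big)^{n+1}\Big(\frac{f(0)}{f(0)\vee\gamma}\Big)^3\Big].$$
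Letting $\gamma\to0$ identifies $\mathbb E\psi$. The grids with $n+1=2^j$ are nested and have dense union, and $\Lambda$ is right-continuous. Hence the law of $(\nu,\beta)$ is identified.

**Step 3: part 2.** Now $\Xi=\Lambda$. Use the amounts $(\delta,\dots,\delta,\eta,\delta-2\eta,y)$ with $0<y<\eta$, and take
$$H=\psi\cdot(\Phi_\eta\vee\gamma)^{-n-1}\,\frac{\mathbf 1\{\Lambda(\eta)\le\varepsilon\}}{\varepsilon\Lambda(\eta)}.$$
Integrating (5) over $y$ cancels the factor $\Lambda(\eta)$ in the denominator. Integrating next over $\eta$ identifies
$$\mathbb E\Big[\psi\int_0^{\delta/4}\frac{f(\delta)^nf(\delta-2\eta)}{(\Phi_\eta\vee\gamma)^{n+1}}\cdot\frac{\mathbf 1\{\Lambda(\eta)\le\varepsilon\}\,d\Lambda(\eta)}{\varepsilon}\Big].$$
The last factor is a measure of mass at most one. As $\varepsilon\to0$ it converges to the unit mass at zero, because $\Lambda$ is continuous and strictly increasing on $[0,\ell]$. The first factor is at most $\gamma^{-n-1}\sup_{[\delta/2,\delta]}f^{n+1}$. Letting $\varepsilon\to0$ and then $\gamma\to0$ identifies $\mathbb E\psi$, and we conclude as in Step 2.

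**Step 4: part 3.** Multiplying $\nu$ by a constant changes neither $\mathcal Y$ nor the law of the amounts. We therefore rescale each $\nu$ so that $f(0)=1$. Then $B^{-2}\le f\le B^2$. On feasible vectors, the first $n$ amounts have density $\mathbb E\prod_if(y_i)/\Lambda(r_{i-1})$. As in Step 1, this is identified at every feasible $y$ with $r_n>0$.

Fix such a $y$ with $r_1>1$, so that $\Lambda(r_0)=\Lambda(r_1)$. Inserting $k_i$ zeros after entry $i$, for $1\le i<n$, multiplies the integrand by $\prod_i\Lambda(r_i)^{-k_i}$. The variables $1/\Lambda(r_i)$ are bounded, so these moments determine their joint weighted law. Multiplying by $\prod_i\Lambda(r_{i-1})$ identifies (5). Step 3 now applies whenever $\delta<\min(\ell,a-1)$. It identifies the law of the rescaled $\nu$, and hence that of $\mathcal Y$. ∎

### A.3 Proof of Proposition 2

We imagine the process continuing beyond $T$ and check that each statistic depends only on the ledger up to $T$.

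**Step 1: polynomial approximation.** Put $b=b_0\min(1,T/d)$, where the constant $b_0\le1/(12B)$ is chosen last. The degree bounds below do not depend on $b_0$. Define the mutually inverse functions
$$z(\xi)=\frac{1-e^{-b\xi}}b,\qquad \mathcal L(z)=-\frac{\log(1-bz)}b .$$
Then $1/2\le z'\le1$ on $[0,B]$, and $|\mathcal L'(z)-1|\le1/2$ for complex $|z|\le4B$.

Let $c_0=\lambda_0/(4B)$. Consider the discs
$$\Delta=\{|z|<2B\},\qquad \Delta'=\{|z-B|<B-c_0/2\},$$
and call $[0,B]$ and $[c_0,B]$ their respective *cores*. Let $\Phi$ be analytic and bounded by $S$ on a product of at most three such discs. Write $\Phi^{[k]}$ for its Taylor polynomial of total degree $k\ge1$ at the center. Cauchy's estimates give
$$|\Phi^{[k]}-\Phi|\le CSe^{-ck}\ \text{ on the product of the cores},\qquad \|\Phi^{[k]}\|_1\le Se^{Ck}. \tag{6}$$
Here $\|\cdot\|_1$ is the sum of the absolute coefficients, which is submultiplicative. Call a polynomial *moderate* if its degree is at most $Cd$ and its $\|\cdot\|_1$ norm is at most $e^{Cd}$.

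**Step 2: correcting for the finite period.** Let $1\le n\le C_1d$ for a constant $C_1\ge1$, and let $G_1,\dots,G_n$ be independent exponential variables of rate $\lambda$. Apply (6) to $z^{-n}$ on $\Delta'$. This gives a moderate polynomial $Q$ with $|z^nQ(z)-1|\le e^{-d}$ on $[c_0,B]$. Write $Q(z)=\sum_j\alpha_j(1-bz)^j$ and set
$$W_n=b^{-n}\sum_j\alpha_j\mathbf 1\{jb<G_1\le(j+1)b\}\prod_{i=2}^n\mathbf 1\{G_i\le b\}.$$
Then $\mathbb EW_n=z(\lambda)^nQ(z(\lambda))$, so
$$|\mathbb EW_n-1|\le e^{-d},\qquad |W_n|\le(e+d/T)^{Cd}.$$
Moreover, $W_n$ vanishes unless $\sum G_i\le Cbd$, and $Cbd\le T/2$ for small $b_0$. Put $W_0=1$.

**Step 3: part (a).** The first $d$ desired orders are all accepted, and their amounts are independent of their gaps. Write $\Psi(t)=\sum_j\psi_jt^j$. Bernstein's lemma and Cauchy's estimates give $\sum|\psi_j|\le e^{Cd}$. The statistic
$$U=W_d\int_0^1\sum_j\psi_j\prod_{i\le j}\mathbf 1\{Y_i\le x\}\,dx$$
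has mean $\mathcal I\,\mathbb EW_d$ and satisfies (a).

**Step 4: a path of balances.** For part (b), we may assume that $d$ exceeds any fixed constant, since otherwise $U=0$ suffices. In Steps 4–6 we treat $a\in(1,2]$ and use only time $T/2$.

Let $\delta=2^{-J}$ be the largest power of two not exceeding $d^{-s-2}$. Put $\varepsilon=\delta^2$, and let $\mathcal S$ be the set of powers of two in $[\delta,\ell/2]$. Fix $x\in\{\delta,2\delta,\dots,1\}$. Arrange the distinct numbers among
$$\delta\lfloor a/\delta\rfloor,\qquad x,\qquad 0,\qquad y\ \text{ and }\ y+\delta\quad(y\in\mathcal S)$$
in decreasing order. By binary expansion, each interval between neighbors can be crossed in at most $C+J$ steps from $\mathcal S$. This gives a path
$$\delta\lfloor a/\delta\rfloor=\bar r_0>\bar r_1>\dots>\bar r_n=0,\qquad \bar y_i=\bar r_{i-1}-\bar r_i\in\mathcal S,\qquad n\le CJ^2 .$$
The path visits $x$, say $\bar r_{i_0}=x$, and it has $\bar r_{n-1}=\delta$. For each $y\in\mathcal S$ it contains a step $i(y)<n$ from $y+\delta$ to $y$. That step will measure the density $f(y)$.

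We consider only amounts $y_i\in(\bar y_i-\varepsilon,\bar y_i]$. Since $n\varepsilon\le\delta$, their balances satisfy $r_i\in[\bar r_i,\bar r_i+2\delta]$. In particular, all of them are affordable.

**Step 5: a polynomial that cancels the selection.** For $0\le i<n$, put $z_i=z(\Xi(r_i))$ and $v_i=(z_i-z_{n-1})/\kappa$. Then $z_i,v_i\in[0,B]$ and
$$v_0\ge\frac{\lambda-\Lambda(r_{n-1})}{2B}\ge c_0 .$$
The function
$$F(z,v,v')=\frac{\mathcal L(z+\kappa v)-\mathcal L(z)}{\mathcal L(z+\kappa v')-\mathcal L(z)}$$
is analytic on $\Delta\times\Delta\times\Delta'$. The bound on $\mathcal L'$ gives $|F|\le3|v|/|v'|\le C$ there, uniformly in $b$ and $\kappa$. At the arguments of interest the persistence cancels:
$$F_i:=F(z_{n-1},v_i,v_0)=\frac{\Lambda(r_i)-\Lambda(r_{n-1})}{\lambda-\Lambda(r_{n-1})}=\mathcal Y(r_i)+O(\delta),\qquad F_i\in[0,1]. \tag{7}$$
By Bernstein's lemma, $|\Psi\circ F|\le e^{Cd}$. Hence (6) gives a moderate polynomial $R_1$ in $(z_{n-1},v_{i_0},v_0)$ with $|R_1-\Psi(F_{i_0})|\le e^{-d}$.

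Next put $k=J^2$. For large $d$, the errors of $F^{[k]}$ and $\mathcal L^{[k]}$ on the cores are at most $\delta^2$. For $y\in\mathcal S$, define
$$\Phi_y=\delta^{-1}\mathcal L^{[k]}(z_0)\,\big\{F^{[k]}(z_{n-1},v_{i(y)-1},v_0)-F^{[k]}(z_{n-1},v_{i(y)},v_0)\big\}.$$
We have $\mathcal L(z_0)=\lambda$. The two balances involved lie in $[y,y+3\delta]\subset(0,\ell]$ and differ by $\delta+O(\delta^2)$. Equation (7) and the Lipschitz condition therefore give
$$\Phi_y=f(y)(1+O(\delta))\in[1/(2B),2B].$$
The polynomial $I(v)=(2B)^{-1}\sum_{j<k}(1-v/(2B))^j$ satisfies $vI(v)=1+O(\delta)$ on this interval. Consequently,
$$R_2:=\prod_{i=1}^nI(\Phi_{\bar y_i})=\frac{1+O(n\delta)}{\prod_if(\bar y_i)} .$$
As a polynomial in the $z_i$ and $v_i$, $R_2$ has degree $O(nk^2)$ and $\log\|R_2\|_1\le Cnk^2$. Since $nk^2=O(\log^6d)$, it is moderate.

**Step 6: evaluating the polynomial from gaps.** Each $z_i$ and $v_i$ is affine in the variables $e^{-b\Xi(r_j)}$, with coefficient norm at most $2/(b\kappa)$. Thus
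$$R_1R_2=\sum_{\mathbf j}\alpha_{\mathbf j}\prod_{i=1}^ne^{-j_ib\,\Xi(r_{i-1})},\qquad \sum_ij_i\le Cd,\qquad \sum_{\mathbf j}|\alpha_{\mathbf j}|\le\Big(\frac2{b\kappa}\Big)^{Cd}.$$
The coefficients $\alpha_{\mathbf j}$ depend on neither the type nor the amounts. Define
$$U_x=\varepsilon^{-2n}\sum_{\mathbf j}\alpha_{\mathbf j}\prod_{i=1}^n\mathbf 1\{\bar y_i-\varepsilon<Y_i\le\bar y_i,\ \ j_ib<G_i\le j_ib+\varepsilon\},$$
with $U_x=0$ if there are fewer than $n$ accepted orders. It uses time at most $Cbd+n\varepsilon\le T/2$. It obeys the size bound in (b), because $\log\varepsilon^{-2n}=O(\log^3d)$. By (1),
$$\mathbb EU_x=\int R_1R_2\prod_{i=1}^n\frac{1-e^{-\varepsilon\Xi(r_{i-1})}}{\varepsilon\,\Xi(r_{i-1})}\cdot\frac{\nu(dy_i)}{\varepsilon},$$
where the integral is over $\prod_i(\bar y_i-\varepsilon,\bar y_i]$. The first fractions have product $1+O(n\varepsilon)$. The measure $\prod_i\nu(dy_i)/\varepsilon$ has mass $(1+O(n\delta))\prod_if(\bar y_i)$, which cancels against $R_2$. Hence $\mathbb EU_x$ is within $C(n\delta+e^{-d})$ of an average of values $\Psi(F_{i_0})$.

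By (7) and Markov's inequality, for every $x'\in[x-\delta,x]$,
$$|\Psi(F_{i_0})-\Psi(\mathcal Y(x'))|\le2d^2\{C\delta+\mathcal Y(x+2\delta)-\mathcal Y(x-\delta)\}.$$
The increments of $\mathcal Y$ on the right sum to at most 3 over the grid of $x$. Therefore $U'=\delta\sum_xU_x$ satisfies
$$|\mathbb EU'-\mathcal I|\le C(n\delta+e^{-d}+d^2\delta)\le Cd^{-s}. \tag{8}$$

**Step 7: part (b) for all $a<d$.** Let $n_0$ be the number of orders needed to bring the balance to 2 or below. These orders are all accepted, and the resulting balance $a'$ lies in $(1,2]$. Each amount exceeds $\ell/2$ with probability at least $\ell/(2B^2)$. Hoeffding's inequality thus gives $\mathbb P(n_0>C_1d)\le e^{-d}$ for large $C_1$. Set
$$U=\mathbf 1\{n_0\le C_1d\}\,W_{n_0}\,U',$$
where $U'$ is computed from the subsequent ledger with limit $a'$.

By the strong Markov property, the conditional mean of $U'$ depends on the past only through $a'$, and it satisfies (8). The pair $(n_0,a')$ depends only on the desired amounts, which are independent of the arrival gaps. Step 2 now gives $|\mathbb EU-\mathcal I|\le Cd^{-s}$. The two stages use time at most $T$, and their size bounds multiply. This proves (b).

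**Step 8: part (c).** The first $M$ desired orders are accepted. The event $E$ that they all arrive by time $T$ is independent of their amounts. The Poisson tail bound gives $\mathbb P(E^c)\le e^{-\lambda_0T/8}\le e^{-M/4}$.

Let $V(x)$ be the symmetric multi-affine polynomial in the indicators $\mathbf 1\{Y_i\le x\}$, $i\le M$, that equals $\Psi$ on the diagonal. Put $U=\mathbf 1_E\int_0^1V(x)\,dx$. Expanding $V(x)$ about $(t,\dots,t)$, with $t=\mathcal Y(x)$, gives $\mathbb EV(x)=\Psi(t)$ and
$$\mathbb EV(x)^2=\sum_{j=0}^d\binom Mj^{-1}\{t(1-t)\}^j\Big(\frac{\Psi^{(j)}(t)}{j!}\Big)^2 .$$
For $0<t<1$ and complex $w$,
$$|t+w|+|1-t-w|\le1+\frac{|w|^2}{2t(1-t)} .$$
Bernstein's lemma then yields $|\Psi(t+w)|\le\exp\{d|w|/\sqrt{t(1-t)}\}$. Apply Cauchy's estimate on the circle $|w|=j\sqrt{t(1-t)}/d$, and use $\binom Mj\ge(M/j)^j$. For $j\ge1$, the $j$th term is at most
$$(j/M)^j(ed/j)^{2j}\le(e^2d^2/M)^j/j!\,.$$
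Summing over $j$ and applying Jensen's inequality in $x$ proves (c). ∎

### A.4 Proof of Theorem 2, Part 1

The definitions imply
$$D_*\le CD_1\ \text{ if }T\le L,\qquad L\le CD_1\ \text{ if }T>L. \tag{9}$$
Every limit with nonzero kernel weight is at least $a/2$ and exceeds 1. Put $M=\lfloor\min(a,\lambda_0T)/2\rfloor$, and let $c_1\le1/2$ be a small constant.

*Case I: $M<L$.* Then $a\wedge T\le CL$, so $D_*\le CD_1$ by (9). Take
$$d=\lfloor c_1\max(a\wedge D_1,D_\kappa)\rfloor\le L .$$
Use Proposition 2(a) if $d\le A$ and 2(b) otherwise. The latter occurs only when the maximum is $D_\kappa$. In either case $|U_k|\le e^{Cc_1L}$, so (4) gives $\mathbb E[\|\Gamma\|^2\mid A,\mathbf X]\le S:=CN^{1/5}$ for small $c_1$. Since $D\le CL$, we have $S/(Nh)\le CD^{-2s}$.

*Case II: $M\ge L$.* Then $D\le C\sqrt{ML}$. Take $d=\lfloor c_1\sqrt{ML}\rfloor\le M$, and apply Proposition 2(c) to each $\Psi_k$ with its own degree $k+1$. Put $\gamma=e^2c_1^2$. Splitting the sum at $\sqrt M$ gives
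$$\mathbb E[\|\Gamma\|^2\mid A,\mathbf X]\le C\sum_{k=1}^dk^{-2}e^{e^2k^2/M}\le S:=C(1+N^\gamma M^{-1/2}).$$
If $M\ge N^{2\gamma}$, then $S/(Nh)\le CN^{-4/5}$. Otherwise $D^2\le CN^{2\gamma}L$, so $S/(Nh)\le CD^{-2s}$ provided that $(2s+1)\gamma<4/5$.

In both cases $d+1\ge cD$. Equations (2) and (4), Proposition 2 and Jackson's theorem give
$$\|\mathbb E[\Gamma\mid A,\mathbf X]-m(A;\mathbf X)\|\le C(d+1)^{-s}\le CD^{-s}.$$
This also holds when $d=0$ and $\Gamma=0$. Up to an error of this order, the bias of (3) is
$$\int K_h(u-a)\Big\{\Theta(u)-\Theta(a)+\mathbb E\Big[\Big(\frac{p(u|\mathbf X)}{\hat p(u|\mathbf X)}-1\Big)(m-\hat m)(u;\mathbf X)\Big]\Big\}du .$$
Its norm is at most $C(h^2+\rho_m\rho_p)$, by Taylor's theorem and the Cauchy–Schwarz inequality. The variance of (3) is at most $CS/(Nh)$. Combining these bounds proves part 1. ∎

### A.5 Proof of Theorem 2, Parts 2 and 3

We use models without covariates, with $A$ uniform on $[a-\frac12,a+\frac12]$, $\lambda=1$ and $\beta=\kappa$. By Le Cam's two-point bound, two models whose $N$-sample laws are within total variation $1/2$ force a risk of at least a constant times the distance between their targets.

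**Step 1: two populations.** Fix a smooth $\chi$, compactly supported in $(1/4,1)$, with $\chi=1$ on $[0.4,0.8]$. Fix a small constant $\eta_0\le0.1$. For an integer $k\ge1$ and $0<\eta\le\eta_0$, put $\omega=\pi(k+1)/\eta$ and
$$S_\theta(v)=v+\theta\chi(v)\quad(0\le\theta\le\eta),\qquad q(v)=v+\eta_0\,\omega^{-s}\chi(v)\cos(\omega v).$$
For small $\eta_0$, both maps are increasing bijections of $[0,1]$ that equal the identity on $[0,1/4]$. Let $\nu_\theta$ have quantile function $q\circ S_\theta^{-1}$. This function differs from the identity by $O(\eta_0)$ in $C^s$, uniformly in $\omega$, and $\nu_\theta\in\mathcal V$. Every mixture of these types that does not vary with the limit therefore belongs to $\mathcal P(a,T,\kappa)$.

Let $\Pi_0$ and $\Pi_1$ be the laws of $\theta=\eta j/(k+1)$ when $j\sim\mathrm{Binomial}(k+1,1/2)$ is conditioned to be even and odd, respectively. Their first $k$ moments agree, since a difference of order $k+1$ annihilates polynomials of degree $k$. For $t\in[0.5,0.8]$ we have $S_\theta^{-1}(t)=t-\theta$, so
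$$q(S_\theta^{-1}(t))=t-\theta+(-1)^j\eta_0\,\omega^{-s}\cos(\omega t).$$
The two Dist-APOs are thus at distance at least $c\omega^{-s}$. Let $\mathrm{TV}$ be the total variation distance between the laws of one observation. It suffices to obtain $\mathrm{TV}\le1/(2N)$ with $\omega\le CD$.

Call an order *large* if it exceeds $1/4$. Let $\mathcal Z$ consist of $A$, all arrival times, the labels of the large orders, all other amounts, and the coins that decide continuation. The law of $\mathcal Z$ does not depend on $\theta$. Given $\mathcal Z$ and $\theta$, the preimages under $q$ of the large amounts are independent. They have density $1+\theta\chi'$ with respect to the uniform law on $(1/4,1]$. Under that law, $\chi'$ has mean zero and some variance $\sigma^2$.

**Step 2: a pair with $\omega\le CD_*$.** Let $\tau$ be the arrival time of the $\lceil8(a+1)\rceil$th desired order in $(1/8,1/4]$. By time $\tau$, the consumer has stopped or her balance is below $1/4$. The sizes of later large orders cannot affect the ledger.

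Let $n$ be the number of large orders before $\tau\wedge T$, which is a function of $\mathcal Z$. Expand their joint density $\prod_{i\le n}(1+\theta\chi'(v_i))$ into orthogonal terms. The terms of degree at most $k$ cancel between the two populations. By the Cauchy–Schwarz inequality, for every $r\ge\eta$,
$$4\,\mathrm{TV}^2\le\mathbb E\sum_{j>k}\binom nj(\sigma\eta)^{2j}\le\Big(\frac\eta r\Big)^{2k}\mathbb E(1+\sigma^2r^2)^n\le\Big(\frac\eta r\Big)^{2k}\mathbb E\,e^{\sigma^2r^2(\tau\wedge T)}. \tag{10}$$

If $T\le L$, take $\eta=\eta_0$ and $r^2=\eta_0^2(e+L/T)$. The last expectation is at most $e^{CL}$. Hence $k=\lceil C'D_1\rceil$, with $C'$ large, makes (10) at most $N^{-2}$.

If $T>L$, take $r^2=\eta_0^2\min\{1,L/(a\wedge T)\}$ and $\eta=r/e$. We may assume $\sigma^2\eta_0^2\le1/16$. Since $\tau$ has a gamma law with rate $1/8$,
$$\mathbb E\,e^{x(\tau\wedge T)}\le\min\{e^{xT},(1-8x)^{-\lceil8(a+1)\rceil}\}\le e^{Cx(a\wedge T)}\qquad(0\le x\le1/16).$$
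The last expectation in (10) is again at most $e^{CL}$, and $k=\lceil C'L\rceil$ suffices. In both cases $\omega\le CD_*$, using (9) in the second.

**Step 3: a pair for small persistence.** Let $\kappa<1/e$ and $\eta=\eta_0$. Take $k=\lceil4(a+1)\rceil+j$, where $j=\lceil3L/\log(1/\kappa)\rceil$ if $\kappa>0$ and $j=1$ if $\kappa=0$.

Cut the ledger off after the $k$th large desired order. The law of the cut ledger is a polynomial in $\theta$ of degree at most $k$, so it is the same under $\Pi_0$ and $\Pi_1$. Fewer than $k-j$ large orders can be accepted. The cut therefore changes the ledger only if the consumer continues after at least $j$ declines. Thus
$$\mathrm{TV}\le2\kappa^j\le\frac1{2N},\qquad \omega\le C\Big(a+\frac L{\log(1/\kappa)}\Big).$$

When $\kappa=0$, the two ledger laws coincide at every limit. The model that uses $\Pi_0$ at all limits is then indistinguishable from the one that, at limit $u$, mixes $\Pi_0$ and $\Pi_1$ with weight $u-a+\frac12$ on $\Pi_1$. Both belong to the class, which proves part 3.

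**Step 4: combining the pairs.** If $\kappa\ge1/e$, then $D_1\le2D_\kappa$. By (9), $D_*\le C(a+D_1)$, and so $D_*\le CD$. If $\kappa<1/e$, then (9) gives $D_*\wedge L\le CD_1$. Hence
$$\min\Big\{D_*,\ a+\frac L{\log(1/\kappa)}\Big\}\le(a\wedge D_*)+C\min\Big\{D_1,\frac L{\log(1/\kappa)}\Big\}\le CD .$$
In either case, one of the pairs has $\omega\le CD$. This gives the lower bound $cD^{-s}$.

**Step 5: the dose-response term.** Take $q$ to be the identity, and use the two types $\nu_0$ and $\nu_{\eta_0}$. At limit $u$, let the second type have probability $1/2$ in one model and
$$\tfrac12+c_2N^{-2/5}\zeta\big(N^{1/5}(u-a)\big)$$
in the other. Here $\zeta$ is a smooth compactly supported function with $\zeta(0)=1$. For small $c_2$, both models belong to the class. Their $N$-sample Kullback–Leibler divergence is at most $Cc_2^2$ even if the types are revealed, and their targets differ by a constant times $N^{-2/5}$. Pinsker's inequality and the two-point bound complete the proof. ∎
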